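# Exact error bounds for greedy approximation with prescribed relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that the Greedy Algorithm with Weakness and Relaxation (GAWR) converges in uniformly smooth Banach spaces if its weakness parameter is a positive constant, and its relaxation parameters tend to zero and have infinite sum. We treat arbitrary weakness and relaxation sequences. For the class of real Banach spaces whose modulus of smoothness has a given order, we find the worst-case error on the closed convex hull of a dictionary, up to factors independent of both sequences and of the number of steps. This gives a necessary and sufficient condition for convergence throughout the class. For power-type smoothness we find, for each weakness sequence, a relaxation that is optimal in order. With it the GAWR attains the rate known for the algorithm with free relaxation. The upper bound also holds for the $X$-greedy algorithm with relaxation.

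## 1. Introduction

Throughout, $X$ is a real Banach space. A *dictionary* is a symmetric subset $\mathcal D$ of the closed unit ball of $X$ with dense linear span, and $A_1(\mathcal D)$ is its closed convex hull. For $F\in X^*$ put $\|F\|_{\mathcal D}:=\sup_{g\in\mathcal D}F(g)$. The modulus of smoothness of $X$ is
$$\rho(u):=\sup_{\|x\|=\|y\|=1}\Big(\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1\Big).$$
We consider uniformly smooth spaces, those with $\rho(u)=o(u)$ as $u\to0$. In such a space each $x\ne0$ has a unique norming functional $F_x$.

Fix a weakness sequence $\tau=\{t_k\}\subset[0,1]$ and a relaxation sequence $\mathbf r=\{r_k\}\subset[0,1)$. The following two algorithms come from [T1], which was motivated by the Hilbert space results of [BCDD]. Both start from $G_0=0$, and their residuals are $f_m:=f-G_m$.

**GAWR$(\tau,\mathbf r)$.** At step $m\ge1$:

1) Choose $\varphi_m\in\mathcal D$ with $F_{f_{m-1}}(\varphi_m)\ge t_m\|F_{f_{m-1}}\|_{\mathcal D}$. If $f_{m-1}=0$, any choice is allowed.

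2) Put $G_m:=(1-r_m)G_{m-1}+\lambda_m\varphi_m$, where $\lambda_m\ge0$ minimizes $\|f_m\|$.

**XGAR$(\mathbf r)$.** The update has the same form, but $\|f_m\|$ is minimized jointly over $\varphi_m\in\mathcal D$ and $\lambda_m\ge0$.

As usual, the required elements are assumed to exist. An algorithm *converges in $X$* if $f_m\to0$ for every dictionary, every $f\in X$ and every realization.

Theorem 1.1 of [T1] says that the XGAR, and the GAWR with $t_k=t>0$, converge in every uniformly smooth space if
$$r_k\to0,\qquad \sum_k r_k=\infty. \tag{1.1}$$
A rate is proved there for $r_k=2/(k+2)$ and power-type smoothness. The restriction to constant weakness is noted in [T1, Section 5]. The later accounts [GT] and [T3] state these results with the same restrictions. We remove them and prove a matching lower bound for the GAWR.

Call a convex function $\mu:[0,\infty)\to[0,\infty)$ a *gauge* if $\mu(0)=0$, $\mu(1)=1$, $\mu(u)=o(u)$ as $u\to0$, and $\mu(u)/u^2$ is nonincreasing. The basic examples are $u^q$, $1<q\le2$. Every uniformly smooth space satisfies $\rho\le\mu$ for some gauge (see Section 4). Let
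$$\psi(s):=\sup_{u\ge0}\,(su-\mu(u)),\qquad 0\le s\le1.$$
For $\mu(u)=u^q$ we have $\psi(s)=c_qs^p$ with $p:=q/(q-1)$.

The relaxation enters through the weights
$$w_{k,m}:=r_k\prod_{j=k+1}^m(1-r_j),\qquad 0\le k\le m,\quad r_0:=1,$$
whose sum over $k$ is $1$. The weakness enters through the energy
$$E_m(z):=\sum_{k=1}^m\big(\psi(t_kz_k)+\psi(|\Delta z_k|)\big),\qquad \Delta z_k:=z_k-z_{k-1}.$$
Define
$$N_m=N_m(\mu,\tau,\mathbf r):=\max\Big\{\sum_{k=0}^m w_{k,m}z_k:\ z\in[0,1]^{m+1},\ E_m(z)\le1\Big\}.$$

**Theorem 1.1.** *Let $\mu$ be a gauge and let $\rho\le\gamma\mu$, $\gamma\ge1$. Suppose that $\|f-f^\varepsilon\|\le\varepsilon$ and $f^\varepsilon/A\in A_1(\mathcal D)$, where $\varepsilon\ge0$, $A>0$. Then for all $\tau$ and $\mathbf r$, every realization of the GAWR$(\tau,\mathbf r)$ satisfies*
$$\|f_m\|\le\varepsilon+6(\gamma+1)A\,N_m,\qquad m\ge1.$$
*The XGAR$(\mathbf r)$ satisfies the same bound with $t_k\equiv1$.*

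**Theorem 1.2.** *There are absolute constants $\gamma_0,c_0>0$ with the following property. For any gauge $\mu$ and any $\tau$, $\mathbf r$ there exist a space $X$ isomorphic to $\ell_2$ with $\rho\le\gamma_0\mu$, a dictionary $\mathcal D$, an element $f\in A_1(\mathcal D)$ and a realization of the GAWR$(\tau,\mathbf r)$ such that*
$$\|f_m\|\ge c_0N_m\qquad\text{for all }m\ge1.$$

**Corollary 1.1.** *Let $\mu$ be a gauge. The GAWR$(\tau,\mathbf r)$ converges in every space with $\rho=O(\mu)$ if and only if $N_m\to0$. If $t_k=t>0$, it converges in every uniformly smooth space if and only if (1.1) holds.*

**Corollary 1.2.** *Let $\mu(u)=u^q$, $1<q\le2$, and $T_m:=1+\sum_{k=1}^mt_k^p$.*

(i) *If $t_k=t>0$, then $N_m\asymp\big(\sum_{k=0}^mw_{k,m}^q\big)^{1/q}$, with constants depending only on $q$ and $t$.*

(ii) *For all $\tau$ and $\mathbf r$ we have $N_m\ge T_m^{-1/p}$. For $r_k=t_k^p/T_k$, under the assumptions of Theorem 1.1, the GAWR satisfies*
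$$\|f_m\|\le\varepsilon+C(q,\gamma)A\,T_m^{-1/p}.$$

The last estimate implies the bound proved in [T1, Theorem 1.2] for the Weak Greedy Algorithm with Free Relaxation. That algorithm solves a two-dimensional minimization problem at each step, whereas the GAWR uses one line search.

Sections 2 and 3 contain the proofs of the two theorems. Section 4 contains the proofs of the corollaries and some examples. Related work is discussed in Section 5.

## 2. Upper bounds for the GAWR and the XGAR

A gauge satisfies $\mu(u)\ge\min(u,u^2)$, so the supremum defining $\psi(s)$ may be restricted to $0\le u\le s$. The function $\psi$ is convex, nondecreasing, and positive on $(0,1]$. Moreover,
$$\psi(s)\le s^2/4,\qquad \psi(\lambda s)\le\lambda^2\psi(s),\qquad \psi(s')-\psi(s)\le s'(s'-s) \tag{2.1}$$
for $0\le\lambda\le1$ and $s\le s'$. The second inequality follows from $\mu(\lambda u)\ge\lambda^2\mu(u)$.

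We work with a smoothed norm. For $R>0$ let $\Phi(x):=(R^2+\|x\|^2)^{1/2}$. This function is convex. Its derivative is $J(x)=\|x\|F_x/\Phi(x)$, with $J(0)=0$, and $\|J(x)\|\le1$.

**Lemma 2.1.** *Let $\rho\le\gamma\mu$, $\gamma\ge1$, and $L:=2\gamma+1$. For $x,y\in X$ and $\|h\|\le R$,*
$$\Phi(x+h)\le\Phi(x)+J(x)(h)+LR\,\mu(\|h\|/R), \tag{2.2}$$
$$\Phi(y)\ge\Phi(x)+J(x)(y-x)+LR\,\psi\big(\|J(x)-J(y)\|/L\big). \tag{2.3}$$

*Proof.* By scaling assume $R=1$. The function $H(s)=(1+s^2)^{1/2}$ satisfies $0\le H'(s)\le\min(1,s)$ and $H''\le1$. With $s=\|x\|$ and $u=\|h\|$, Taylor's formula gives
$$\Phi(x+h)+\Phi(x-h)-2\Phi(x)\le2\gamma\min(1,s)\,s\,\mu(u/s)+u^2\le L\mu(u).$$
Here we used $s\mu(u/s)\le\mu(u)$ for $s\ge1$ and $s^2\mu(u/s)\le\mu(u)$ for $s\le1$. The first term is absent if $s=0$. Since $\Phi(x-h)\ge\Phi(x)-J(x)(h)$, we get (2.2).

By convexity and (2.2),
$$\Phi(x)+J(x)(y+h-x)\le\Phi(y+h)\le\Phi(y)+J(y)(h)+L\mu(\|h\|).$$
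Optimizing over $\|h\|\le1$ gives (2.3). ∎

*Proof of Theorem 1.1.* Fix $m$. Write $w_k:=w_{k,m}$ and $g_k:=f_k\prod_{j=k+1}^m(1-r_j)$. Then $g_0=w_0f$, $g_m=f_m$, and
$$g_k=g_{k-1}+w_kf-\lambda_k'\varphi_k,$$
where $\lambda_k'\ge0$ minimizes $\Phi(g_k)$. Also,
$$F(f)\le\varepsilon+A\|F\|_{\mathcal D}\qquad\text{if }\|F\|\le1. \tag{2.4}$$
For each algorithm we shall find $z\in[0,1]^{m+1}$ and $\Theta\ge0$ such that
$$\Phi(g_m)\le R+\varepsilon+A\sum_{k=0}^mw_kz_k-LR\,\Theta,\qquad E_m\Big(\frac z{3L}\Big)\le1+\Theta. \tag{2.5}$$
This is enough. By convexity of $E_m$, the second inequality gives $\sum w_kz_k\le3L(1+\Theta)N_m$. Take $R=3AN_m$, which is positive. The terms containing $\Theta$ cancel, and $\|f_m\|\le\Phi(g_m)\le\varepsilon+3(L+1)AN_m$.

**I. The GAWR.** Put
$$J_k:=J(g_k),\quad z_k:=\|J_k\|_{\mathcal D},\quad v_k:=\|J_k-J_{k-1}\|,\quad \Theta:=\sum_{k=1}^m\psi(v_k/L).$$
Optimality of $\lambda_k'$ gives $J_k(\varphi_k)\le0$ and $\lambda_k'J_k(\varphi_k)=0$. Hence (2.3), with $x=g_k$ and $y=g_{k-1}$, yields
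$$\Phi(g_k)-\Phi(g_{k-1})\le w_kJ_k(f)-LR\,\psi(v_k/L).$$
By convexity, $\Phi(g_0)\le R+w_0J_0(f)$. Summing and using (2.4), we obtain the first part of (2.5).

The greedy step gives
$$t_kz_{k-1}\le J_{k-1}(\varphi_k)\le(J_{k-1}-J_k)(\varphi_k)\le v_k.$$
Also $|\Delta z_k|\le v_k$, and so $t_kz_k\le2v_k$. Convexity of $\psi$ now shows that $E_m(z/(3L))\le\Theta$.

**II. The XGAR.** Put $y_0:=g_0$, $y_k:=g_{k-1}+w_kf$, $z_k:=\|J(y_k)\|_{\mathcal D}$ and $\Theta:=\sum_{k=1}^m\psi(z_k/L)$. Compare $g_k$ with $y_k-Rug$, where $g\in\mathcal D$ and $0\le u\le1$. By (2.2) and convexity,
$$\Phi(g_k)\le\Phi(y_k)-LR\,\psi(z_k/L)\le\Phi(g_{k-1})+w_kJ(y_k)(f)-LR\,\psi(z_k/L).$$
The first part of (2.5) follows as before. Since $|\Delta z_k|\le\max(z_k,z_{k-1})$, we have $E_m(z/L)\le3\Theta+1$. This gives the second part. ∎

## 3. Lower bounds for the GAWR

We shall prescribe the residuals and their norming functionals, and then construct a norm that fits them. In this section $C$ denotes absolute constants, and $|\cdot|$ is the norm of a Hilbert space $\mathcal H$.

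Let $\theta(s):=\int_0^s\psi(v)\,dv/v$ for $0\le s\le1$. By convexity and (2.1),
$$\psi(s/2)\le\theta(s)\le\psi(s),\qquad 0\le\theta'(s)\le s/4.$$
Furthermore, $\theta'$ is nondecreasing and $1$-Lipschitz, and $\theta(\sqrt{\cdot})$ is convex.

**Lemma 3.1.** *Let $R\ge1$ and $0<\eta\le1/(3R)$. Suppose that $x_j,x_j^*\in\mathcal H$ satisfy $|x_j|,|x_j^*|\le R$, $\langle x_j^*,x_j\rangle=1$, and*
$$0\le\langle x_i^*,x_j\rangle\le1-\theta(\eta|x_i^*-x_j^*|)\qquad\text{for all }i,j. \tag{3.1}$$
*Then $\mathcal H$ has an equivalent norm with $\|x\|\le R|x|$ and $\rho\le\gamma(R,\eta)\mu$, in which each $x_j$ is a unit vector with norming functional $x_j^*$.*

*Proof.* For $|F|\le2R$ define
$$P(F):=\max\Big\{\frac{|F|^2}{R^2},\ \sup_{j,\pm}\big(\langle\pm F,x_j\rangle+\theta(\eta|\pm F-x_j^*|)\big)\Big\}.$$
This function is even, convex and $4R$-Lipschitz. The set $B:=\{P\le1\}$ lies between the balls of radii $1/(2R)$ and $R$. By (3.1) it contains every $x_i^*$. The norm $\|x\|:=\sup_{F\in B}\langle F,x\rangle$ has dual ball $B$, so only the bound on $\rho$ remains to be checked.

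Let $F,G\in B$ with $\|F-G\|_*\ge s$, and let $F':=(F+G)/2$. Then $|F-G|\ge s/(2R)$. The function $\theta(\sqrt\cdot)$ is convex and superadditive. The parallelogram law, applied to each term of $P$, therefore gives
$$P(F')\le1-\theta(\eta|F-G|/2)\le1-\zeta,\qquad \zeta:=\theta\big(\eta s/(4R)\big).$$
By the Lipschitz bound, $(1+\zeta/(4R^2))F'\in B$. Thus the modulus of convexity of the dual norm satisfies
$$\delta_*(s)\ge\zeta/(8R^2)\ge\psi(cs),\qquad c:=\eta/(64R^3).$$
Lindenstrauss's duality formula [LT, Proposition 1.e.2] and Young's inequality give
$$\rho(u)=\sup_{0\le s\le2}\big(us/2-\delta_*(s)\big)\le\mu\big(u/(2c)\big)\le\mu(u)/(4c^2).\qquad∎$$

The next lemma regularizes a sequence by dyadic truncation. A *marked interval* is a pair $(S,\sigma)$, where $S$ is a finite nonempty interval of integers and $0<\sigma\le1/\#S$. Its *cost* is $\psi(\sigma)/\sigma$, which is at most $\sigma$. By (2.1),
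$$\sum_{j\in\mathbb Z}\psi\Big(\frac{\sigma}{1+\sigma\operatorname{dist}(j,S)}\Big)\le\psi(\sigma)\Big(\#S+\frac2\sigma\Big)\le\frac{3\psi(\sigma)}\sigma. \tag{3.2}$$

Let $Y$ be the set of finitely supported sequences $y=\{y_j\}_{j\ge0}\subset[0,1]$ with $y_0=0$. For $y\in Y$ write $E(y):=\lim_mE_m(y)$.

**Lemma 3.2.** *For $y\in Y$ there are $y'\in Y$ and a family of marked intervals of total cost at most $E(y)$ such that $y/4\le y'\le y$, $E(y')\le E(y)$, and*
$$|(y'_j)^2-(y'_{j-1})^2|\le2\sup\{\sigma:\ j\in S\}.$$
*The supremum is over the family, with $\sup\emptyset=0$. If $y$ is supported in $(k,k')$, all the intervals lie in $(k,k']$.*

*Proof.* Take a level $a=2^{-l}$, $l\ge1$. Consider a maximal interval of integers $(n,n')$ on which $y>a$, and suppose it contains a point where $y\ge2a$. Let $i\le i'$ be the first and last such points. Define $\chi$ to be $a$ on $[i,i']$, zero outside $(n,n')$, and linear on $[n,i]$ and $[i',n']$. Mark each of the two intervals $S=(n,i]$ and $S=(i',n']$ with $\sigma=a^2/\#S$.

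Let $y'$ be the supremum of all the functions $\chi$, over all levels. Then $y'\le y$. If $y_j>0$, the level with $2a\le y_j<4a$ shows that $y'_j\ge y_j/4$.

The truncation $y^a:=\min(\max(y,a),2a)$ changes by $a$ along each marked interval of level $a$. By Jensen's inequality,
$$\#S\cdot\psi(a/\#S)\le\sum_{j\in S}\psi(|\Delta y^a_j|).$$
Marked intervals of one level are disjoint, $\sum_a|\Delta y_j^a|=|\Delta y_j|$, and $\psi$ is superadditive. Hence
$$\sum_{(S,\sigma)}\#S\cdot\psi(a/\#S)\le\sum_j\psi(|\Delta y_j|).$$
The left side dominates $\sum_j\psi(|\Delta y_j'|)$, because $|\Delta y'_j|\le\sup_\chi|\Delta\chi_j|$. It also dominates the total cost, because $\psi(\sigma)\le a^2\psi(a/\#S)$. Finally, $|\chi_j^2-\chi_{j-1}^2|\le2\sigma$ on each marked interval of $\chi$, and $\Delta\chi_j=0$ elsewhere. Taking suprema proves the remaining inequality. ∎

We now rescale so that all $m$ can be treated together. Put
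$$V_k:=\prod_{j=1}^k(1-r_j)^{-1},\qquad u_1:=V_1,\qquad u_j:=r_jV_j\quad(j\ge2),$$
$$M_k:=\sup\Big\{\sum_{j=1}^ku_jy_j:\ y\in Y,\ E(y)\le1\Big\},\qquad M_0:=0.$$
The sequence $M_k$ is nondecreasing, and $M_1=u_1\ge1$. Setting a sequence to zero outside an interval increases its energy by at most $2\psi(1)\le1/2$. Since $V_mw_{0,m}=1$ and $V_mw_{j,m}\le u_j$ for $j\ge1$, it follows that
$$V_mN_m\le1+2M_m\le3M_m. \tag{3.3}$$

**Lemma 3.3.** *There are a finite or infinite partition of $\{1,2,\dots\}$ into consecutive intervals $I_n$, a set $\Omega\ni1$, and numbers $z_j\in[0,1]$, $h_j\in(0,1]$ with the following properties (we put $z_0=0$).*

(a) *If $j\in\Omega$, then $z_j=h_j=1$. If $j\notin\Omega$, then $u_{j+1}\le M_j/300$ and $\min(1,u_jz_j/M_{j-1})\le h_j$.*

(b) *For $j\ge2$ we have $|h_j^{-1}-h_{j-1}^{-1}|\le1$, $\ |z_j^2-z_{j-1}^2|\le2h_j$ and $\psi(t_jz_j)\le h_j$.*

(c) *For every $n$, $\ \sum_{j\in I_n}\big(\psi(h_j)+\psi(t_jz_j)+\psi(|\Delta z_j|)\big)\le C$.*

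(d) *For every $k\ge1$ there is a finite $I_n$ such that $k\in\{\max I_n\}\cup I_{n+1}$ and $\sum_{j\in I_n}u_jz_j\ge M_k/24$.*

*Proof.* Let $k_0=0$ and $k_1=1$. Let $k_{n+1}$ be the first $k$ with $M_k\ge2M_{k_n}$. If there is none, put $k_{n+1}=\infty$ and stop. Let $I_n$ consist of the integers in $(k_{n-1},k_n]$. Let $\Omega$ consist of the finite $k_n$, $n\ge1$, and of all $j\ge1$ with $u_{j+1}>M_j/300$.

Suppose that $\nu$ indices $j\in(k_n,k_{n+1})$ satisfy $u_j>M_{k_n}/300$. The sequence equal to $\nu^{-1/2}$ at these indices and zero elsewhere has energy at most $3/4$. Therefore $\sqrt\nu\,M_{k_n}/300\le2M_{k_n}$. It follows that
$$\#(\Omega\cap I_n)\le600^2+2\qquad\text{for all }n. \tag{3.4}$$

Let $I_n$ be finite. Since $M_{k_{n-1}}\le M_{k_n}/2$, there is $y\in Y$ with $E(y)\le1$ and $\sum_{j\in I_n}u_jy_j\ge M_{k_n}/3$. Set $y$ to zero outside $(k_{n-1},k_n)$, so that its energy is at most $2$, and apply Lemma 3.2. Put $z_j:=y_j'$ on $I_n\setminus\Omega$. If $I_n$ is infinite, put $z_j:=0$ on $I_n\setminus\Omega$. On $\Omega$ put $z_j:=1$. For finite $I_n$ we get $\sum_{j\in I_n}u_jz_j\ge M_{k_n}/12$. Choosing $n$ with $k_n\le k<k_{n+1}$ proves (d).

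Collect the following marked intervals:

- those obtained from Lemma 3.2;
- $(\{j\},1)$ for $j\in\Omega$;
- $(\{j\},\sigma_j)$ for $j\notin\Omega$, where $\sigma_j:=\min\big(1,\ u_jz_j/M_{j-1}+\psi(t_jz_j)\big)$, whenever $\sigma_j>0$.

Define
$$h_j^{-1}:=\inf_{(S,\sigma)}\big(\sigma^{-1}+\operatorname{dist}(j,S)\big).$$
Then (a) and (b) hold. For the middle inequality in (b), use Lemma 3.2 if $j,j-1\notin\Omega$, and $h_j\ge1/2$ otherwise.

Each marked interval lies in a single $I_n$. For finite $I_n$ with $n\ge2$,
$$\sum_{j\in I_n\setminus\Omega}\frac{u_jz_j}{M_{j-1}}\le\frac{2M_{k_n-1}}{M_{k_{n-1}}}\le4.$$
Together with Lemma 3.2 and (3.4), this shows that the marked intervals in any $I_n$ have total cost at most $C$. In the infimum defining $h_j$ for $j\in I_n$, a marked interval outside $I_n$ can be replaced by $(\{k_{n-1}\},1)$ or $(\{k_n\},1)$. Thus (3.2) gives $\sum_{j\in I_n}\psi(h_j)\le C$. The other two sums in (c) are bounded by Lemma 3.2 and (3.4). ∎

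*Proof of Theorem 1.2.* We build the matrix $\langle x_i^*,x_j\rangle$ by mixing two matrices. The first varies slowly along each row. The second makes the intended element an admissible greedy choice.

**I. The first matrix.** Take the sequences from Lemma 3.3 and put
$$s_j:=h_1+\dots+h_j,\qquad a_j:=(h_j+t_{j+1}z_j)/3.$$
By (b), neighboring values of $h$ differ by a factor of at most $2$, and $|\ln h_j-\ln h_{j-1}|\le2h_j$. Hence
$$|s_i-s_j|\le3\quad\Longrightarrow\quad h_j\le Ch_i. \tag{3.5}$$
By convexity, (2.1) and (b),
$$\psi(a_j)\le\psi(h_j)+\psi(t_{j+1}z_{j+1})+\psi(|\Delta z_{j+1}|)\le Ch_j. \tag{3.6}$$

Let $\beta\in(0,1]$; it will be fixed shortly. Take a fixed smooth nonincreasing $\omega$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Extend $\theta$ beyond $1$ by its tangent line, and put
$$\kappa(v):=\big(1-\beta\theta(|v|)\big)\,\omega(|v|),\qquad \alpha_j:=1-\beta\theta(a_j).$$
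Then $0\le\kappa\le1$ and $\kappa$ is nonincreasing in $|v|$. Both $\kappa$ and $\kappa'$ are $C$-Lipschitz, and $|\kappa'(v)|\le|v|$ on $[-1,1]$. For $i,j\ge1$ define
$$K^0_{ii}:=1,\qquad K^0_{ij}:=\alpha_i\alpha_j\,\kappa(s_i-s_j)\,\kappa(z_i-z_j)\quad(i\ne j).$$
Let $\delta_1:=0$ and $\delta_j:=1-K^0_{j,j-1}$ for $j\ge2$. For $j\ge2$,
$$\delta_j\le\beta\big(\psi(a_j)+\psi(a_{j-1})+\psi(h_j)+\psi(|\Delta z_j|)\big)\le Ch_j. \tag{3.7}$$
By (3.6), (3.7) and (c), $\sum_{j\in I_n}\delta_j\le C\beta$. Fix an absolute $\beta$ for which these sums are at most $1/4$.

The rescaled residuals will have norms
$$e_j:=(1-\delta_j)e_{j-1}+u_jz_j\quad(j\ge1),\qquad\text{where }e_0:=0.$$
The product of the factors $1-\delta_j$ over $I_n\cup I_{n+1}$ is at least $1/2$. So (d) gives
$$e_k\ge M_k/48,\qquad k\ge1. \tag{3.8}$$
Put $\ell_j:=u_j+e_{j-1}/2>0$. By (a) and (3.8),
$$u_jz_j/\ell_j\le96h_j\quad\text{for all }j,\qquad u_{j+1}\le e_j/6\quad\text{for }j\notin\Omega. \tag{3.9}$$

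**II. The second matrix and the greedy inequality.** For $i,j\ge1$ define
$$K^1_{ii}:=1,\qquad K^1_{i,i-1}:=1-\delta_i,\qquad K^1_{i,i-2}:=\tfrac12,$$
and let all other entries be zero. For $\nu=0,1$ put $K^\nu_{i0}:=0$ and
$$\ell_jQ^\nu_{ij}:=u_jz_i+e_{j-1}K^\nu_{i,j-1}-e_jK^\nu_{ij}.$$
By the recursion for $e_j$,
$$\ell_jQ^\nu_{ij}=u_j\big(z_i-z_jK^\nu_{ij}\big)+e_{j-1}\big(K^\nu_{i,j-1}-(1-\delta_j)K^\nu_{ij}\big). \tag{3.10}$$

Let $\nu=1$. The first bracket in (3.10) has modulus at most $1$. For $j\ge2$, $j\ne i+1$, the second has modulus at most $1/2$. Therefore
$$|Q^1_{ij}|\le1\quad(j\ne i+1),\qquad Q^1_{i,i+1}=\frac{u_{i+1}z_i+e_i}{u_{i+1}+e_i/2}\ge\begin{cases}1,&i\in\Omega,\\ 3/2,&i\notin\Omega.\end{cases} \tag{3.11}$$
The last bound uses $z_i=1$ on $\Omega$, and (3.9) outside $\Omega$.

For $\nu=0$ we claim that, with an absolute constant $C_1\ge1$,
$$|Q^0_{ij}|\le C_1(z_i+h_i)\quad\text{for all }j,\qquad Q^0_{i,i+1}\ge-C_1h_i. \tag{3.12}$$
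The second inequality follows from (3.9) and (3.10), since $K^0_{ii}=1$. The first is clear if $K^0_{ij}=K^0_{i,j-1}=0$. Otherwise $|s_i-s_j|\le3$, and $h_j\le Ch_i$ by (3.5). For $j\ge2$ we have
$$|\kappa(z_i-z_j)-\kappa(z_i-z_{j-1})|\le|\Delta z_j|\max(z_i,z_j,z_{j-1})\le z_i+2h_j$$
and $|\kappa(s_i-s_j)-\kappa(s_i-s_{j-1})|\le Ch_j$. By (3.6), every $K^0_{il}$ with $l\ge1$ is within $C(h_i+h_l)$ of $\kappa(s_i-s_l)\kappa(z_i-z_l)$. Thus $|K^0_{i,j-1}-K^0_{ij}|\le z_i+Ch_i$. Inserting this, (3.7) and (3.9) in (3.10) proves the claim. For $j=1$ only (3.9) is needed, since $e_0=0$.

Now put $b_i:=\min(1,12C_1a_i)$ and
$$K_{ij}:=(1-b_i)K^0_{ij}+b_iK^1_{ij},\qquad Q_{ij}:=(1-b_i)Q^0_{ij}+b_iQ^1_{ij}.$$
We show that
$$Q_{i,i+1}\ge t_{i+1}\max\big(z_i,\ \sup_j|Q_{ij}|\big). \tag{3.13}$$
If $b_i=1$, this follows from (3.11). If $b_i<1$, then $i\notin\Omega$ and $b_i=4C_1(h_i+t_{i+1}z_i)$. Hence
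$$Q_{i,i+1}\ge\tfrac32b_i-C_1h_i\ge b_i+C_1(h_i+t_{i+1}z_i).$$
By (3.11) and (3.12), the right side dominates $t_{i+1}z_i$ and all $t_{i+1}|Q_{ij}|$ with $j\ne i+1$. It is also positive, which covers $j=i+1$.

**III. The space.** Define functions of $v$ in $L_2(\mathbb R)$ by
$$U(s)(v):=(\kappa+\kappa')(s-v),\qquad W(s)(v):=\exp(s-v)\,\mathbf 1_{\{v>s\}}.$$
Both maps are bounded in $L_2$. The map $U$ is Lipschitz, because $\kappa+\kappa'$ is Lipschitz with compact support. Integration by parts gives $\langle U(s),W(s')\rangle=\kappa(s-s')$.

Let $\mathcal H:=L_2(\mathbb R^2)\oplus\ell_2$, and let $\xi_0,\xi_1,\dots$ be an orthonormal basis of the second summand. Put $x_0:=\xi_0/2$ and $x_0^*:=2\xi_0$. For $i,j\ge1$ put
$$x_j:=\alpha_j\,W(s_j)\otimes W(z_j)+\xi_j,$$
$$x_i^*:=(1-b_i)\alpha_i\,U(s_i)\otimes U(z_i)+z_i\xi_0+\big(1-(1-b_i)\alpha_i^2\big)\xi_i+b_i\sum_{1\le l<i}K^1_{il}\,\xi_l.$$
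The last sum has at most two nonzero terms. All these vectors have norm at most an absolute constant $R\ge2$, and
$$\langle x_i^*,x_j\rangle=K_{ij},\qquad \langle x_i^*,\xi_0\rangle=z_i\qquad(i,j\ge1).$$
In particular $\langle x_j^*,x_j\rangle=1$ for all $j\ge0$.

We check (3.1). The vector $x_i^*$ is within $Ca_i$ of $U(s_i)\otimes U(z_i)+z_i\xi_0$. So for distinct $i,j\ge1$,
$$|x_i^*-x_j^*|\le CD_{ij},\qquad D_{ij}:=\max\big(\min(1,|s_i-s_j|),\ |z_i-z_j|,\ a_i,\ a_j\big).$$
One of the four factors of $K^0_{ij}$ is at most $1-\beta\theta(D_{ij})$. Also $0\le K^1_{ij}\le\max(K^0_{ij},1/2)$. Therefore $K_{ij}\ge0$ and
$$1-K_{ij}\ge\tfrac12(1-K^0_{ij})\ge\theta(\beta D_{ij}/2).$$
This gives (3.1) with a small absolute $\eta$. If exactly one of $i,j$ is zero, then $0\le\langle x_i^*,x_j\rangle\le1/2$, and (3.1) holds as well. Equip $\mathcal H$ with the norm from Lemma 3.1.

**IV. The dictionary and the realization.** For $j\ge1$ put
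$$d_j:=u_j\xi_0+e_{j-1}x_{j-1}-e_jx_j.$$
Since $\|\xi_0\|=2$, $\|x_j\|=1$ and $e_j\le e_{j-1}+u_j$, we have $\|d_j\|\le4\ell_j$. Define
$$f:=\xi_0/4,\qquad \varphi_j:=d_j/(4\ell_j),\qquad \mathcal D:=\{\pm f\}\cup\{\pm\varphi_j:j\ge1\}.$$
Let $X$ be the closed span of $\mathcal D$. It contains all $x_j$, is isomorphic to $\ell_2$, and satisfies $\rho\le\gamma_0\mu$ with an absolute $\gamma_0$. Clearly $f\in A_1(\mathcal D)$.

We claim that the elements
$$f_k:=e_kx_k/(4V_k),\qquad k\ge1,$$
are the residuals of a realization of the GAWR$(\tau,\mathbf r)$ that selects $\varphi_1,\varphi_2,\dots$. With $f_0=f$, the norming functional of $f_k$ is $x_k^*$ for every $k\ge0$.

For $i\ge1$ we have $x_i^*(\varphi_j)=Q_{ij}/4$ and $x_i^*(f)=z_i/4$. So (3.13) is the greedy condition at step $i+1$. At the first step,
$$0\le x_0^*(\varphi_j)=u_j/(2\ell_j)\le1/2=x_0^*(\varphi_1)=x_0^*(f).$$

The definitions of $d_k$ and $u_k$ give, for all $k\ge1$,
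$$f_k=(1-r_k)f_{k-1}+r_kf-(\ell_k/V_k)\varphi_k.$$
This is the required update, with a positive coefficient. Finally, $K_{k,k-1}=1-\delta_k$ for $k\ge2$, so for all $k\ge1$
$$x_k^*(d_k)=u_kz_k+(1-\delta_k)e_{k-1}-e_k=0.$$
Hence $\|f_k+\lambda\varphi_k\|\ge x_k^*(f_k)=\|f_k\|$ for every real $\lambda$, and the coefficient is optimal. This proves the claim.

By (3.8) and (3.3), $\|f_m\|=e_m/(4V_m)\ge N_m/576$ for every $m\ge1$. ∎

## 4. Some consequences

*Proof of Corollary 1.1.* Every $f\in X$ can be approximated by elements of $\operatorname{span}\mathcal D$. The first assertion therefore follows from Theorems 1.1 and 1.2.

Let $X$ be uniformly smooth and put $\mu_1(u):=\sup_{\lambda\ge1}\rho(\lambda u)/\lambda^2$. This function is convex, and $\mu_1(u)/u^2$ is nonincreasing. From $u-1\le\rho(u)\le u$ and $\rho(u)=o(u)$ we get $\mu_1(u)=o(u)$ and $1/4\le\mu_1(1)\le1$. So $\mu_1/\mu_1(1)$ is a gauge dominating $\rho$.

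It remains to show that, for $t_k=t>0$ and any gauge, $N_m\to0$ is equivalent to (1.1). If $E_m(z)\le1$ and $0<\eta<1$, then at most $1+1/\psi(t\eta)$ coordinates of $z$ exceed $\eta$. Also, every coordinate vector has energy at most $1$. Hence
$$\max_kw_{k,m}\le N_m\le\eta+\big(1+1/\psi(t\eta)\big)\max_kw_{k,m}.$$
Condition (1.1) implies $\max_kw_{k,m}\to0$, because $w_{k,m}\le r_k$ and $w_{k,m}\to0$ for each fixed $k$. The converse follows by taking $k=m$ and $k=0$. ∎

*Proof of Corollary 1.2.* Here $\psi(s)=c_qs^p$ with $c_q\le1/4$.

(i) If $E_m(z)\le1$, then $\|z\|_p\le C(q)/t$. Conversely, $E_m(z)\le3c_q\|z\|_p^p\le\|z\|_p^p$. The assertion follows from the duality of $\ell_p$ and $\ell_q$.

(ii) The constant sequence $z_k=T_m^{-1/p}$ gives the lower bound. If $r_k=t_k^p/T_k$, then $w_{0,m}=1/T_m$ and $w_{k,m}=t_k^p/T_m$ for $k\ge1$. For $E_m(z)\le1$, Hölder's inequality gives
$$\sum_{k=0}^mw_{k,m}z_k\le\frac1{T_m}\Big(1+\sum_{k=1}^mt_k^{p-1}\,t_kz_k\Big)\le C(q)\,T_m^{-1/p}.$$
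Now apply Theorem 1.1. ∎

In the following examples $\mu(u)=u^q$.

**Example 4.1.** Let $t_k=t>0$ and $r_k=b/(k+b)$, $b>0$. Then $w_{k,m}\asymp(k+1)^{b-1}m^{-b}$, and Corollary 1.2 gives
$$N_m\asymp\begin{cases}m^{-b},&b<1/p,\\ m^{-1/p}(\ln(m+1))^{1/q},&b=1/p,\\ m^{-1/p},&b>1/p.\end{cases}$$

**Example 4.2.** If $t_k>0$, $\sum r_k=\infty$ and $r_k=o(t_k^p)$, then $N_m\to0$. Indeed, Jensen's inequality gives, for $1\le n\le m$,
$$N_m^p\le\sum_{k<n}w_{k,m}+c_q^{-1}\sup_{k\ge n}r_kt_k^{-p}.$$
For $t_k=k^{-a}$ and $r_k=(k+1)^{-b}$, with $a\ge0$ and $b>0$, the criterion becomes $ap<b\le1$. Sufficiency has just been shown. If $b>1$, then $w_{0,m}\not\to0$. If $b\le\min(1,ap)$, take $z$ equal to a small constant on $(m-m^b/2,m]$ and zero elsewhere. This shows that $N_m\ge c>0$.

**Example 4.3.** Let $t_k=1$ if $k$ is a square and $t_k=0$ otherwise. With the relaxation from Corollary 1.2, the error on $A_1(\mathcal D)$ is $O(m^{-1/(2p)})$. With the standard relaxation $r_k=2/(k+2)$, the algorithm can diverge. In that case
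$$w_{k,m}=\frac{2(k+1)}{(m+1)(m+2)}.$$
The sequence $z_k=m^{-1/2}\min_n|k-n^2|$ has $E_m(z)\le1/4$, and its weighted sum stays bounded away from zero as $m\to\infty$.

## 5. Discussion

The closest earlier results are Theorems 1.1 and 2.3 of [T1]. Their Hilbert space predecessors are in [BCDD], and the results on the GAWR were extended to complex spaces in [GT]. Theorem 1.1 above contains both theorems of [T1]. The rate $T_m^{-1/p}$ is known for the weak biorthogonal greedy algorithms of [DT]. Those algorithms have $F_{f_m}(G_m)=0$, a property that the GAWR lacks. Variable weakness for certain algorithms without relaxation is studied in [ST].

For Hilbert spaces and $\mathbf r=0$, a convergence criterion in terms of $\tau$ was found in [T2] and put in closed form in [N]. When the coefficient of the new element is also prescribed, as in the Frank–Wolfe method, upper bounds for arbitrary step sequences are given in [FG]. Divergence of such schemes for summable power steps is shown in [BG] and [B]. It comes from the bounded total coefficient mass, an obstruction that is absent when a line search is used.

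Several of our tools are adaptations of known ones. Inequality (2.3) is a form of the standard co-coercivity inequality for smooth convex functions. Prescribing a trajectory and then interpolating it is the method of performance estimation in convex optimization; see [THG] for functions and [LG] for smooth and strongly convex sets. Lemma 3.1 is a statement of this type for norms. Lemma 3.2 uses Maz'ya's truncation method [M].

The lower bound concerns a class of spaces. The space in Theorem 1.2 depends on $\mu$, $\tau$ and $\mathbf r$, and, as in [T1], the dictionary elements are only required to have norm at most one. A particular space can behave better. For instance, the algorithm with constant positive weakness and $\mathbf r=0$ converges in $L_p$, $1<p<\infty$ (see [GK]). For the XGAR we have proved only the upper bound.
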